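# The worst-case noise floor of two self-adaptive CQ algorithms for constrained signal recovery

Claude

*Autonomous unpublished manuscript*

Self-adaptive CQ algorithms are applied to noisy data, although their standard convergence theorems assume that the data can be fitted exactly. We study data $y=A\omega^\dagger+\varepsilon$ with $\omega^\dagger$ in a closed convex set $C$. For a relaxation parameter $\rho\in(0,4)$, an argument going back to Polyak bounds the lower limit of the residual by $4\|\varepsilon\|/(4-\rho)$. We show that this constant cannot be reduced. For the projected algorithm of López et al., it is approached by stable cycles on polytopes in $\mathbb R^3$. We also prove the upper bound for the conjugate gradient algorithm of Huang and Liu, with the data set $\{y\}$ left unrelaxed, $\rho_i\to\rho$, and vanishing memory and regularization parameters. The bound is sharp for every such choice of parameters and every nonempty compact convex $C\subset\mathbb R^N$ with $N\ge4$. In this second result, the convex function describing $C$ is specially constructed, as are the matrix, the data and the starting point.

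**KEYWORDS** signal recovery, split feasibility problem, conjugate gradient method, self-adaptive step size, lower bound

## 1 Introduction

Compressed sensing, deblurring and tomography all require a signal to be recovered from noisy measurements. The usual model is

$$y=A\omega^\dagger+\varepsilon,\qquad \delta=\|\varepsilon\|,\tag{1}$$

where $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces. The signal $\omega^\dagger$ lies in a known closed convex set $C$, such as an $\ell_1$ ball or a box. It is estimated from

$$\min_{\omega\in C}\ f(\omega)=\tfrac12\|A\omega-y\|^2.\tag{2}$$

Eq. 2 is often treated as the split feasibility problem (SFP) [1] of finding $\omega\in C$ with $A\omega\in Q=\{y\}$. Byrne's CQ algorithm [2] then reads

$$\omega_{i+1}=P_C(\omega_i-\tau_i\nabla f(\omega_i)).\tag{3}$$

In 2004, Yang [3] wrote $C=\{c\le0\}$ with $c$ convex and continuous, and replaced $C$ by

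$$C_i=\{\omega:c(\omega_i)+\langle\zeta_i,\omega-\omega_i\rangle\le0\},\qquad \zeta_i\in\partial c(\omega_i).\tag{4}$$

In 2012, López et al. [4] avoided the computation of $\|A\|$ by taking

$$\tau_i=\frac{\rho f(\omega_i)}{\|\nabla f(\omega_i)\|^2},\qquad 0<\rho<4.\tag{5}$$

In 2020, Kesornprom et al. [5] used two gradient steps per projection and added a term $\theta_i$ to the denominator. Huang and Liu [6] gave each of these steps a conjugate gradient direction. Following Wang [7], they included the constraint in the objective. With $Q=\{y\}$ left unrelaxed, as it is throughout this article, that objective is

$$f_i(\omega)=\tfrac12\operatorname{dist}(\omega,C_i)^2+\tfrac12\|A\omega-y\|^2.\tag{6}$$

The algorithm in [6] is proposed for noise reduction, but its convergence theorem assumes that the SFP has a solution. Noise can destroy this assumption. We ask how much of the guarantee can then be retained.

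Eqs. 3 and 5 are Polyak's method for the function $\|A\omega-y\|$, with target value zero and relaxation $\rho/2$. The analysis of underestimated targets by Polyak [8] and Allen et al. [9] gives

$$\liminf_{i\to\infty}\|A\omega_i-y\|\le\kappa_*\delta,\qquad \kappa_*=\frac4{4-\rho}.\tag{7}$$

The same constant occurs in sufficient conditions for the discrepancy principle [10]. For general convex functions it is attained by a two-cycle of $|x|+\delta$, but that function is not a least-squares residual. Recently, Orabona and D'Orazio [11] used cycles of smooth, strongly convex functions to show that some positive gap is unavoidable. To our knowledge, the sharpness of Eq. 7 for the problem in Eq. 2 has not been decided.

We prove that $\kappa_*$ is the exact constant for Eqs. 3 and 5, for every $\rho\in(0,4)$. It is also exact for the algorithm of [6] under assumptions (C1)–(C3) below, where the worst case includes the choice of $c$. Our examples use the idea of turning a vector with almost no loss of length, which comes from the counterexamples to strong convergence of Baillon [12] and Hundal [13]. Here the turn undoes a long gradient step, while a second measurement keeps the self-adaptive step size relatively small until the turn is complete.

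Section 2 collects the tools. Section 3 states the results and proves the upper bound. Section 4 constructs the examples, and Section 5 concludes.

## 2 Preliminaries

We write $N_S(x)$ for the normal cone of $S$ at $x$, and $x_+=\max\{x,0\}$.

**Lemma 2.1** [14]. *Let $S$ be nonempty, closed and convex.*

(i) *$x'=P_Sx$ if and only if $x'\in S$ and $x-x'\in N_S(x')$. The map $P_S$ is nonexpansive.*

(ii) *For $z\in S$, we have $\langle x-P_Sx,x-z\rangle\ge\operatorname{dist}(x,S)^2$ and $\|P_Sx-z\|^2\le\|x-z\|^2-\operatorname{dist}(x,S)^2$.*

(iii) *If $S$ is the epigraph of a convex function $\Phi$ on $\mathbb R^2$ and $\xi$ is interior to its domain, then $N_S(\xi,\Phi(\xi))=\{s(\zeta,-1):s\ge0,\ \zeta\in\partial\Phi(\xi)\}$.*

**Definition 1.** *Let $x_0,x_1,\dots$ be the points at which a method evaluates a gradient. Its noise floor is the supremum of $\liminf_k\|Ax_k-y\|/\delta$ over all problems in Eq. 1 with $\delta>0$, all descriptions of $C$, and all runs of the method.*

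Both examples start from one planar configuration. Put $\lambda=\rho/2$ and $\mu=\max\{1,\lambda\}$, so that $\kappa_*=2/(2-\lambda)$. Given $1\le\kappa<\kappa_*$, fix $\kappa'\in(\kappa,\kappa_*)$. In the plane with coordinates $\xi=(v,a)$ and unit vectors $e_v,e_a$, define

$$\nu=\frac1{4\kappa'},\qquad R=R(\xi)=a+\nu,\qquad G(\xi)=\xi-\lambda R(\xi)e_a.$$

Let $\bar\xi=(\bar v,\bar a)$ be the unit vector with $\bar a=\frac14-\nu$ and $\bar v>0$, and let $\xi_0=G(\bar\xi)$. Then

$$R(\bar\xi)=\tfrac14>\kappa\nu,\qquad \|\xi_0-\bar\xi\|<\tfrac12,\qquad \|\xi_0\|^2=1+\frac\lambda{16}\Big(\frac2{\kappa'}-2+\lambda\Big)>1.\tag{8}$$

The excess length of $\xi_0$ allows a return to $\bar\xi$ by relaxed projections onto half-planes containing the origin.

**Lemma 2.2.** *There are functions $\ell_j=v\sin\phi_j-a\cos\phi_j$ with $|\phi_j|<\pi/4$ for $1\le j\le J$, and $\ell_{J+1}=v-v_c$ with $v_c\ge\bar v$, that have the following properties. If $G_j(\xi)=\xi-\mu\ell_j(\xi)\nabla\ell_j$ and $\xi_j=G_j(\xi_{j-1})$, then*

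(i) *$\xi_{J+1}=\bar\xi$;*

(ii) *$\ell_j(\xi_{j-1})>0$ for all $j$, and $\ell_j(\xi_k)<0$ for $j<k\le J+1$;*

(iii) *$G_{J+1}\cdots G_1G$ is a strict contraction.*

*Proof.* The polar angle of $\xi_0$ lies in $(-\pi/4,0)$, and the angle $\bar\psi$ of $\bar\xi$ lies in $(0,\pi/8)$. Choose $h\in(0,\pi/16)$ with $\|\xi_0\|(\cos h)^{\pi/h}>1$. Let $\phi_j$ exceed the angle of $\xi_{j-1}$ by $h_j\in(0,h]$. Since $1\le\mu<2$, the map $G_j$ increases this angle by an amount in $[h_j,2h_j]$. It multiplies the norm by at least $\cos h_j$.

Take $h_j=h$ at first. Within $\pi/h$ steps the angle enters $[\bar\psi,\bar\psi+2h]$ while the norm still exceeds $1$, so $a$ exceeds $\bar a$. Let $J$ be the first index with $a\ge\bar a$, and decrease $h_J$ until $\xi_J=(v_J,\bar a)$. Then $v_J>\bar v$, and $v_c=v_J-(v_J-\bar v)/\mu$ gives (i).

The angles of $\xi_0,\dots,\xi_{J+1}$ increase strictly. For $j\le J$ we have $\ell_j(\xi)=\|\xi\|\sin(\phi_j-\arg\xi)$. Together with $v_J>v_c$, this gives (ii).

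Finally, $G$ and all $G_j$ are nonexpansive. The linear part of $G_j$ fixes the vectors orthogonal to $\nabla\ell_j$ and shortens all others. Since $\nabla\ell_J$ and $\nabla\ell_{J+1}$ are independent, (iii) follows. ∎

## 3 Algorithms and noise floor

We absorb the constant factors $\alpha_1,\alpha_2$ of [6] into $\beta_i,\hat\beta_i$. A gradient step is zero when the gradient vanishes.

**Algorithm 1** [6]. *Let each of $d_0,\hat d_0$ be $0$ or $-\nabla f_0(\omega_0)$. With $C_i$ and $f_i$ as in Eqs. 4 and 6, compute*

$$\begin{aligned}
d_{i+1}&=-\tau_i\nabla f_i(\omega_i)+\beta_id_i, & y_i&=\omega_i+d_{i+1},\\
\hat d_{i+1}&=-\varphi_i\nabla f_i(y_i)+\hat\beta_i\hat d_i, & \omega_{i+1}&=P_{C_i}(y_i+\hat d_{i+1}),
\end{aligned}$$

*where*

$$\tau_i=\frac{\rho_if_i(\omega_i)}{\|\nabla f_i(\omega_i)\|^2+\theta_i},\qquad \varphi_i=\frac{\rho_if_i(y_i)}{\|\nabla f_i(y_i)\|^2+\theta_i}.$$

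*Set $x_{2i}=\omega_i$ and $x_{2i+1}=y_i$.*

**Algorithm 2** [4]. *Iterate Eq. 3 with the step size in Eq. 5, and set $x_i=\omega_i$.*

For Algorithm 1 we assume:

(C1) $0<\rho_i<4$ and $\rho_i\to\rho\in(0,4)$;

(C2) $\theta_i\ge0$ and $\theta_i\to0$;

(C3) $\beta_i,\hat\beta_i\in[0,1)$ and $\beta_i,\hat\beta_i\to0$.

These cover every parameter choice allowed in [6] for which $\rho_i$ converges.

**Theorem 3.1.** *Let $\omega^\dagger\in C$ and $\delta=\|A\omega^\dagger-y\|$. Every run of Algorithm 2, and every run of Algorithm 1 under (C1)–(C3), satisfies*

$$\liminf_{k\to\infty}\|Ax_k-y\|\le\kappa_*\delta.$$

For Algorithm 2 this is the known Eq. 7. To handle the memory terms, we shift the iterates, as is customary for heavy-ball methods [15].

*Proof.* Let $F_k$ be the objective used at $x_k$, let $t_k$ be the step size, and put $g_k=t_k\nabla F_k(x_k)$. Both algorithms have the form

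$$x_{k+1}=x_k+D_k-p_k,\qquad D_k=-g_k+b_kD_{k-2},$$

where $0\le b_k\to0$. The vector $p_k$ is zero or is the correction made by a projection, so $\langle p_k,x_{k+1}-\omega^\dagger\rangle\ge0$.

Put $r_k=\sqrt{2F_k(x_k)}\ge\|Ax_k-y\|$ and $E_k=t_kr_k^2$. Suppose that $r_k\ge\bar r>\kappa_*\delta$ for all large $k$. Lemma 2.1(ii) and the Cauchy–Schwarz inequality give

$$\langle\nabla F_k(x_k),x_k-\omega^\dagger\rangle\ge r_k^2-\delta r_k\ge\chi r_k^2,\qquad \chi=1-\frac{\delta}{\bar r}>\frac\lambda2.\tag{9}$$

Define $m_k=b_k+b_kb_{k+2}+b_kb_{k+2}b_{k+4}+\cdots$. Then $m_k\to0$ and $m_k=b_k(1+m_{k+2})$. For

$$h_k=m_kD_{k-2}+m_{k+1}D_{k-1},\qquad w_k=x_k+h_k-\omega^\dagger,$$

we obtain $w_{k+1}=w_k-(1+m_{k+2})g_k-p_k$. Moreover,

$$\|w_{k+1}\|^2\le\|w_{k+1}+p_k\|^2-2\langle p_k,h_{k+1}\rangle-\|p_k\|^2\le\|w_{k+1}+p_k\|^2+\|h_{k+1}\|^2.$$

Fix $\epsilon\in(0,\frac12)$. Choose $k_0$ so that Eq. 9, $m_k\le\epsilon$ and $\|g_k\|^2\le(\lambda+\epsilon)E_k$ hold for $k\ge k_0$. Expanding the square and using Young's inequality yields

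$$\|w_{k+1}\|^2\le\|w_k\|^2-2\chi E_k+(1+\epsilon)^3\|g_k\|^2+\epsilon^{-1}\|h_k\|^2+\|h_{k+1}\|^2.\tag{10}$$

Since $\|D_k\|^2\le2\|g_k\|^2+\frac12\|D_{k-2}\|^2$, we have

$$\sum_{k=k_0}^{n+1}\|h_k\|^2\le4\epsilon^2\sum_{k=k_0-2}^{n}\|D_k\|^2\le16\epsilon^2\sum_{k=k_0}^n\|g_k\|^2+O(1),$$

where $O(1)$ is bounded in $n$. Summing Eq. 10 gives

$$\Big[2\chi-(\lambda+\epsilon)\big((1+\epsilon)^3+16\epsilon(1+\epsilon)\big)\Big]\sum_{k=k_0}^nE_k\le O(1).$$

The bracket is positive for small $\epsilon$, so $E_k\to0$. However, $\|\nabla F_k(x_k)\|^2\le(1+\|A\|^2)r_k^2$ and $r_k\ge\bar r$. Thus $t_k$ and $E_k$ are bounded away from zero for large $k$, a contradiction. ∎

If $C_i=C=\mathbb R^N$, comparison with a least-squares solution replaces $\delta r_k$ in Eq. 9 by $\delta^2$, which lowers the constant. An extremal example must therefore exploit the constraint. Our main results show that such examples exist.

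**Theorem 3.2.** *Let $0<\rho<4$ and $1\le\kappa<\kappa_*$. There are a polytope $C\subset\mathbb R^3$ containing $\omega^\dagger=0$, a $2\times3$ matrix $A$, and data $y\ne0$ with the following property. From every point of a nonempty open set, Algorithm 2 enters one fixed cycle after finitely many steps, and $\|Ax_k-y\|>\kappa\delta$ for all $k\ge0$.*

**Theorem 3.3.** *Let $0<\rho<4$ and $1\le\kappa<\kappa_*$. Let $C\subset\mathbb R^N$, $N\ge4$, be compact and convex, and let $\omega^\dagger$ be a boundary point of $C$. There are a $2\times N$ matrix $A$, data $y\ne A\omega^\dagger$, and a convex function $c:\mathbb R^N\to\mathbb R$ with $C=\{c\le0\}$ that have the following property. For all parameter sequences satisfying (C1)–(C3), Algorithm 1 has a starting point from which $\|Ax_k-y\|>\kappa\delta$ for all large $k$. The subgradient $\zeta_i$ is unique at every iterate of this run.*

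**Corollary 3.4.** *The noise floor of Algorithm 2, and of Algorithm 1 under (C1)–(C3), equals $4/(4-\rho)$. In the examples above, every solution $\hat\omega$ of Eq. 2 and all large $k$ satisfy*

$$\|A\hat\omega-A\omega^\dagger\|\le\delta\sqrt{1-\kappa^2/\kappa_*^2},\qquad \|Ax_k-A\omega^\dagger\|>(\kappa-1)\delta.$$

*Proof.* The first assertion combines the three theorems. Theorem 3.1, applied with $\hat\omega$ in place of $\omega^\dagger$, gives $\|A\hat\omega-y\|\ge\kappa\delta/\kappa_*$. Since $A\hat\omega=P_{A(C)}y$, Lemma 2.1(ii) gives the first inequality. The second is the triangle inequality. ∎

For $\kappa$ near $\kappa_*$, solving Eq. 2 thus removes almost all the noise from these data, while the algorithms retain an error of almost $\rho\delta/(4-\rho)$ or more. For $\rho>2$, this exceeds the noise in the original observation.

## 4 Extremal examples

### 4.1 Exact projections

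*Proof of Theorem 3.2.* Rotate the plane to coordinates $\xi=(p,q)$ in which $\bar\xi=(1,0)$ and $e_a=(\bar a,\bar v)$. Then $\xi_0$ has $-\frac12<q<0$. Fix $h\in(0,1)$ with $6h<\|\xi_0\|^2-1$. On the triangle $D=\{|q|\le p\le2\}$, define

$$\Phi(p,q)=p\Big(\exp\frac{|q|}{hp}-1\Big)+(p-1)_+,\qquad \Phi(0,0)=0.$$

The first term is the perspective of a convex function. Hence $\Phi$ is convex and continuous, and it vanishes exactly on the segment $[0,\bar\xi]$.

The disc $B=\{\|\xi-\bar\xi\|\le\frac12\}$ lies in the interior of $D$. Let $\Lambda\ge1$ bound $\Phi$ and the norms of its subgradients on $B$, and put $\alpha=h/(2\Lambda)$. For $\eta\in(0,1)$, set

$$S=\{(\xi,u):\xi\in D,\ u\ge\alpha\Phi(\xi)\},\qquad A(\xi,u)=(\eta a,u),\qquad y=(-\eta\nu,0).$$

Then $0\in S$ and $\delta=\eta\nu$. Furthermore,

$$\nabla f=\eta^2Re_a+ue_u,\qquad \tau=\lambda\frac{\eta^2R^2+u^2}{\eta^4R^2+u^2}.$$

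We first run Algorithm 2 on $S$ from $x_0=(\bar\xi,0)$. The point $x_1=P_S(\xi_0,0)$ does not depend on $\eta$. Where $u>0$, the iteration extends continuously to $\eta=0$ as

$$T(\xi,u)=P_S(\xi,(1-\lambda)u).$$

**Step 1: the orbit of $x_1$ under $T$ reaches $q=0$ with $p>1$.** Each point of this orbit, including $x_1$, is the projection $(\xi',u')$ of a point $(\xi,w)$. The distance to $x_0$ never increases after $(\xi_0,0)$, so $\xi,\xi'\in B$.

Suppose that $q<0$ at this and all earlier steps. Then $\Phi(\xi)>0$, and $w$ is $0$ or $(1-\lambda)\alpha\Phi(\xi)$. Lemma 2.1 gives

$$u'=\alpha\Phi(\xi'),\qquad \xi-\xi'=s\alpha\zeta,\qquad s=u'-w>0,\qquad \zeta\in\partial\Phi(\xi').$$

Comparison with $(\xi,\alpha\Phi(\xi))\in S$ shows that $\|\xi-\xi'\|\le2\alpha\Lambda=h$. Also, $s\ge\alpha\Phi(\xi)-w-s\alpha^2\Lambda^2$, and therefore

$$s\ge\tfrac12\min\{1,\lambda\}\,\alpha\Phi(\xi).\tag{11}$$

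We cannot have $q'>0$, since this would give $\zeta_q>0$ and $q>q'$. If $q'<0$, write $E=\exp(|q'|/(hp'))$. For some $\vartheta\in[0,1]$,

$$\zeta_q=-\frac Eh,\qquad \zeta_p=E-1+\vartheta-\frac{|q'|E}{hp'}.$$

It follows that $|\zeta_p|\le E/h$ and $\langle\zeta,\xi'\rangle=p'(E-1+\vartheta)\le2E$. Since $q'-q=s\alpha E/h$, we obtain

$$\|\xi\|^2-\|\xi'\|^2=2\langle\xi-\xi',\xi'\rangle+\|\xi-\xi'\|^2\le6h(q'-q).$$

The total loss of squared norm while $q<0$ is therefore at most $3h$. During this time $\xi$ stays in a compact set on which $\Phi>0$. By Eq. 11, the increments of $q$ have a positive lower bound, so $q=0$ is reached after finitely many steps. The last step has length at most $h$ and loses at most another $3h$.

Hence the orbit reaches a point

$$x(\sigma)=(1+\sigma,0,\alpha\sigma),\qquad 0<\sigma\le\tfrac12,$$

and $u>0$ at every point from $x_1$ up to this one.

**Step 2: motion along the edge.** For $0\le\sigma<1$, Lemma 2.1(iii) gives

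$$N_S(x(\sigma))=\{s(\alpha\vartheta,\alpha\vartheta'/h,-1):s\ge0,\ |\vartheta'|\le1\},\tag{12}$$

where $\vartheta=1$ if $\sigma>0$, and $\vartheta$ ranges over $[0,1]$ if $\sigma=0$. At $x(\sigma)$ we have $R=\frac14+\bar a\sigma$. A direct calculation gives

$$x(\sigma)-\tau\nabla f=x(\tilde\sigma)+(s\alpha,-\tau\eta^2R\bar v,-s),\tag{13}$$

where

$$\tilde\sigma=\sigma-\tau\frac{\alpha^2\sigma+\eta^2R\bar a}{1+\alpha^2},\qquad s=\tau\alpha\frac{\sigma-\eta^2R\bar a}{1+\alpha^2}.$$

For $\eta=0$ and $\sigma>0$, we have $s>0$ and $0<\tilde\sigma<\sigma$. By Eq. 12, a whole neighborhood of the point in Eq. 13 then projects onto the edge.

Combining this with Step 1, we find $k_1$ and $\eta_0\in(0,1)$ such that $x_{k_1}=x(\sigma_0(\eta))$ for $0\le\eta\le\eta_0$. Here $\sigma_0$ is continuous, with values in $(0,\frac12]$. We may also assume that $u>\kappa\delta$ at $x_1,\dots,x_{k_1}$.

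Choose $\sigma_*>0$ so small that

$$\tau_*:=\lambda\big(1+(4\alpha\sigma_*)^{-2}\big)>1+\alpha^{-2}.$$

After decreasing $\eta_0$, the following hold for $0<\eta\le\eta_0$.

(a) If $\sigma_*\eta\le\sigma\le\frac12$ and $\tilde\sigma>0$, the successor of $x(\sigma)$ is $x(\tilde\sigma)$. Indeed, $\tau\eta^2R\bar v<s\alpha/h$, so Eq. 12 applies.

(b) If $\sigma=\sigma_*\eta$, then $x(\sigma)-\tau\nabla f$ lies in the interior of $x_0+N_S(x_0)$. Indeed, as $\eta\to0$,

$$\frac{x(\sigma)-\tau\nabla f-x_0}{\sigma_*\eta}\longrightarrow\big(1,0,-\alpha(\tau_*-1)\big)\in\operatorname{int}N_S(x_0).$$

**Step 3: closing the cycle.** Let $\sigma_j(\eta)$ be the $j$th iterate of $\sigma_0(\eta)$ under $\sigma\mapsto\tilde\sigma_+$. It is continuous in $\eta>0$ and nonincreasing in $j$. Since $\tau\ge\lambda$, some $j$ satisfies $\sigma_j(\eta_0)<\sigma_*\eta_0$. For this fixed $j$,

$$\lim_{\eta\to0}\sigma_j(\eta)=\sigma_0(0)\Big(1-\frac{\lambda\alpha^2}{1+\alpha^2}\Big)^j>0.$$

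The intermediate value theorem gives $\eta\in(0,\eta_0)$ with $\sigma_j(\eta)=\sigma_*\eta$. For this $\eta$, (a) and (b) show that the algorithm follows the edge and returns exactly to $x_0$. On the edge, including at $x_0$, the residual is at least $\eta/4>\kappa\delta$. At the other points of the cycle it is at least $u>\kappa\delta$.

Finally, let $C$ be the convex hull of $0$ and the cycle. Since $C\subset S$, the cycle is unchanged when $S$ is replaced by $C$, and $N_C(x_0)\supset N_S(x_0)$. The iteration is continuous near each point of the cycle. By (b), all starting points close to $x_0$ land on $x_0$ after one period, and their residuals also exceed $\kappa\delta$. ∎

### 4.2 Half-space projections and conjugate gradient directions

*Proof of Theorem 3.3.* Algorithm 1 commutes with translations and orthogonal changes of coordinates. Dilating $C$, $y$ and the iterates only requires all $\theta_i$ to be multiplied by a constant. We may therefore choose the position and size of $C$ later.

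We use coordinates $x=(v,a,u,t)$. Any further coordinates of the iterates remain zero. Put $M=1$ if $\lambda\ne1$ and $M=2$ if $\lambda=1$. Put $\varsigma=-1$ if $\lambda<1$ and $\varsigma=1$ otherwise. For small $\gamma,\eta\in(0,1)$, set

$$Ax=(\eta a,Mu),\qquad y=(-\eta\nu,-\gamma\eta^2/M).$$

A *plain iteration* with a half-space $H$ is an iteration of Algorithm 1 with $C_i=H$, $\rho_i=\rho$ and $\theta_i=\beta_i=\hat\beta_i=0$. We first prescribe the half-spaces, then construct a function $c$ that generates them, and finally restore the parameters.

**Step 1: plain iterations as $\eta\to0$.** Let $n$ be the outer unit normal of $H$, and let $\Delta=\operatorname{dist}(x,H)$. A gradient step tends to

$$x\mapsto x-\tau(\Delta n+M^2ue_u),\qquad \tau=\lambda\frac{\Delta^2+M^2u^2}{\|\Delta n+M^2ue_u\|^2},\tag{14}$$

locally uniformly where the denominator is nonzero. We need four kinds of iteration. All limits as $\eta\to0$ below are locally uniform on the stated sets of points.

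*Push.* Suppose that $n\perp e_u$, $\Delta>0$ and $u\ne0$.

If $\lambda\ne1$, then $\tau=\lambda$, and each gradient step multiplies $u$ by $1-\lambda$. For $\lambda<1$, the point stays outside $H$ until the final projection. For $\lambda>1$, the first step enters $H$ and the second changes only $u$.

If $\lambda=1$, then $\frac14<\tau<1$. Each step reverses the sign of $u$ and leaves the point outside $H$.

In all cases, the limiting iteration moves the other coordinates by $-\mu\Delta n$. It multiplies $u$ by a factor in $(0,9]$, and $u\ne0$ at the intermediate point.

*Long iteration.* Suppose that $u=0$ and $R\ge\frac18$. Let the boundary of $H$ pass through $x$, with outer normal $n_*=\sqrt{1-\gamma^2}\,e_v-\gamma e_a$. The gradient is $\eta^2(Re_a+\gamma e_u)$, so the first displacement tends to

$$-\frac{\lambda R^2}{R^2+\gamma^2}(Re_a+\gamma e_u).$$

The resulting point has $\Delta>0$ and $u<0$, both of order $\gamma$. The second step and the projection are computed from Eq. 14. The limiting iteration ends with $\varsigma u>0$, with $u=O(\gamma)$, and with planar part $G(\xi)+O(\gamma)$.

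*Reset.* Suppose that $H=\{\varsigma u\le0\}$, $R\ge\frac18$, and $\varsigma u>0$ is small. If $\lambda\ne1$, the two limiting steps multiply $u$ by $(1-\lambda)^2$ and leave $\xi$ unchanged.

If $\lambda=1$, the objective $F$ satisfies

$$2F=u_+^2+\eta^2R^2+(2u+\gamma\eta^2/2)^2,\qquad \partial_uF=u_++4u+\gamma\eta^2.$$

The first step changes $\xi$ by $O(\eta^2)$ and replaces $u$ by $-\eta^2(R^2+\gamma u)/(5u)+O(\eta^4)$. The second displacement then tends to

$$-\frac{R^2}{R^2+W^2}(Re_a-We_u),\qquad W=\frac{4R^2-\gamma u}{5u}>0.$$

Its planar part tends to zero as $u\to0$.

Thus, for every $\lambda$ and small $\eta$, the projection acts on a point with $\varsigma u>0$ and sets $u=0$ exactly. A reset does not change $v$ or $t$.

*Entry.* Put $x^\circ=(\bar v,-\nu,0,0)$ and start at $x^\eta=x^\circ-\gamma\eta^2M^{-2}e_u$, so that $Ax^\eta=y$. For small $s\ne0$, take

$$n=\sqrt{(1-s^2)/2}\,(e_t-e_a)-se_u,\qquad \Delta=\frac{\sqrt2}{4\mu},$$

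$$c_2(x)=\langle n,x-x^\circ\rangle+\Delta,\qquad H=\{c_2\le0\}.$$

The first limiting displacement is $-\lambda\Delta n$. Applying Eq. 14 again and projecting gives

$$u=\begin{cases}(1-\lambda^2)\Delta s+O(s^3),&\lambda<1,\\ \Delta s^3,&\lambda=1,\\ \lambda(1-\lambda)\Delta s,&\lambda>1.\end{cases}$$

Choose the sign of $s$ so that $\varsigma u>0$. As $s\to0$, the endpoint tends to $(\bar\xi,0,-\frac14)$. Note also that, for $|s|\le\frac12$, we have $c_2<0$ whenever $t\le-20$ and $|a|,|u|\le2$.

**Step 2: an invariant set.** Choose $r_0\in(0,\frac18)$ with

$$\tfrac14-r_0>\kappa(\nu+3r_0),$$

and let $B_0=\{\|\xi-\bar\xi\|\le r_0\}$. Decrease $r_0$ so that $\ell_1,\dots,\ell_J<0$ on $B_0$, and so that Lemma 2.2(ii) remains true when $\xi_0$ is replaced by any point of $G(B_0)$. Put

$$K=\{(\xi,u):\xi\in B_0,\ v\le v_c,\ u=0\}.$$

A *round* consists of a long iteration, pushes with $\{\ell_1\le0\},\dots,\{\ell_{J+1}\le0\}$, and a reset. It does not involve $t$. The *opening* consists of the entry, a push with $\{t\le-20\}$, and a reset.

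Let $\eta\to0$ and then $\gamma,s\to0$. By Step 1, the planar part of a round tends uniformly on $K$ to the contraction of Lemma 2.2, which maps $B_0$ into its interior. The planar endpoint of the opening tends to $\bar\xi$.

Accordingly, fix $\gamma$ and $s$ small, and then fix $\eta\le r_0$ small. Finally, fix a large integer $m\ge2$ and replace the half-space of the long iteration at $x$ by

$$\{x':\langle n_*,x'\rangle\le(1-1/m)\langle n_*,x\rangle\}.$$

For fixed $\eta$, this changes a round arbitrarily little when $m$ is large. Every prescribed half-space is now generated, through Eq. 4, by one of the functions in the ordered list

$$c_1,\quad c_2,\quad t+20,\quad \ell_1,\dots,\ell_{J+1},\quad \varsigma u,\quad \langle n_*,x\rangle_+^m.\tag{15}$$

The first function is needed only in Step 4. It is defined by $c_1=t$ for $t\le1$ and $c_1=\exp(t-1)$ for $t\ge1$.

With these choices, the opening ends with $t\in(-41,-20]$. The following hold for the opening and for every round started in $K\times[-50,-20]$.

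(P1) All gradients are nonzero.

(P2) The last projection acts on a point with $\varsigma u>0$ and $\xi\in\operatorname{int}B_0$.

(P3) At the start of each iteration, the first positive function in Eq. 15 is the one that generates the prescribed half-space.

(P4) In a round, every point at which a gradient is evaluated satisfies $\|Ax-y\|>\kappa\eta(\nu+3r_0)$.

Properties (P1) and (P2) follow from Step 1.

For (P3), an affine function used in one iteration is nonpositive at the start of the next, because of the projection. The earlier $\ell_j$ are negative by the choice of $r_0$. On $K$ we have $\ell_{J+1}\le0$ and $u=0$. The first three functions are nonpositive once $t\le-20$, since $|a|,|u|\le2$ throughout. In the opening, $t\le0$ and $v=\bar v$ throughout, and $\xi\in B_0$ after the entry. These observations give (P3).

For (P4), the residual has a positive lower bound independent of small $\eta$ at each point whose limiting $u$ is nonzero. The remaining points are the start of the round and, when $\lambda=1$, the intermediate point of the reset. At both, $\xi\in B_0$, so the residual is at least $\eta(\frac14-r_0)$.

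**Step 3: the function $c$.** Position $C$ so that $\omega^\dagger=(-r_0,2r_0,0,-21)$ and $\varsigma e_u$ is an outer normal of $C$ at $\omega^\dagger$. Then $\varsigma u\le0$ on $C$. All functions preceding $\varsigma u$ in Eq. 15 are negative at $\omega^\dagger$, as is $\langle n_*,x\rangle$. After shrinking $C$ about $\omega^\dagger$, every function in Eq. 15 is nonpositive on $C$. Also,

$$0<\delta\le\eta(\nu+2r_0)+\eta^2\le\eta(\nu+3r_0),$$

so the residuals in (P4) exceed $\kappa\delta$.

Append $\operatorname{dist}(x,C)$ to the list, and let $c$ be the maximum of positive multiples of the listed functions. Then $c$ is convex and $\{c\le0\}=C$.

Choose the multipliers from the end of the list backward. Each function used in the opening or in a round is positive on the compact set of points where it is prescribed. Give it a multiplier so large that it exceeds all later terms there. By (P3), it is then the unique largest term on that set, and hence on a neighborhood of it.

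Lastly, choose the multiplier of $c_1$ so that it is the unique largest term on $\{x^\eta+te_t:t\ge1\}$. This is possible because the other terms grow at most linearly on this ray.

By (P1), (P2) and continuity, $K$ has a compact neighborhood $K'\subset\mathbb R^3$ that a plain round maps into $K$. Here $u=0$ results from the last projection, and $v\le v_c$ from the preceding one. We take $K'$ so small that, for rounds started in $K'\times[-50,-20]$, (P1) and (P4) persist and the prescribed terms of $c$ remain uniquely largest.

**Step 4: arbitrary parameter sequences.** Start Algorithm 1 at $x^\eta+t_0e_t$. As long as the $t$-coordinate $t_i$ of $\omega_i$ is at least $1$, we have $C_i=\{t\le t_i-1\}$ and the data residual is zero. Thus only $t$ changes, and the decrements $L_i=t_i-t_{i+1}\ge1$ do not depend on $t_0$.

Given $i_0$, choose $t_0=\sum_{i<i_0}L_i$. Then $\omega_{i_0}=x^\eta$. The gradient steps so far have length at most $2$, and $\sup_i\max\{\beta_i,\hat\beta_i\}<1$. Hence $d_{i_0}$ and $\hat d_{i_0}$ are bounded independently of $i_0$.

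The plain opening and the plain rounds from $K'\times[-50,-20]$ form a compact family of finite trajectories. Near them, the gradients are bounded away from zero and the gradient steps are bounded. While the actual run stays near this family, $d_i$ and $\hat d_i$ therefore remain bounded independently of $i_0$. By (C1)–(C3), each of its iterations differs from the plain one by an amount that tends to zero uniformly as $i_0\to\infty$.

For large $i_0$, the actual opening consequently ends in $K'$, with $t\in(-42,-20]$. The $t$-components of both directions are nonpositive, and the later gradients have no $t$-component. These components thus decay geometrically, and $t$ stays in $[-50,-20]$ if $i_0$ is large.

A plain round maps $K'$ into $K\subset\operatorname{int}K'$, so each actual round maps $K'$ into $K'$. By induction, the run performs rounds forever. The strict residual bounds persist, so $\|Ax_k-y\|>\kappa\delta$ for all large $k$. At every $\omega_i$, a single differentiable term of $c$ is largest, so $\zeta_i$ is unique. ∎

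## 5 Conclusion

The worst-case noise floor is exactly $4/(4-\rho)$ for the algorithm of López et al. The same holds for the algorithm of Huang and Liu with $Q=\{y\}$ unrelaxed and parameters satisfying (C1)–(C3). The second gradient step, the vanishing conjugate gradient terms and the vanishing terms $\theta_i$ do not lower it. For the value $\rho=1.1$ used in [6], the floor is $40/29$, so the objective in Eq. 2 can remain above $1.9$ times its minimum.

These are worst-case statements, and particular matrices may behave better. Theorem 3.3 includes the $\ell_1$ ball, but describes it by a constructed function $c$. We have not determined the floor for the usual description $c(\omega)=\|\omega\|_1-r$, for which Theorem 3.1 gives an upper bound.

## References

1. Censor Y, Elfving T. A multiprojection algorithm using Bregman projections in a product space. *Numer Algorithms* (1994) 8:221–39.
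2. Byrne C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl* (2002) 18:441–53.
3. Yang Q. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Probl* (2004) 20:1261–6.
4. López G, Martín-Márquez V, Wang F, Xu HK. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl* (2012) 28:085004.
5. Kesornprom S, Pholasa N, Cholamjiak P. On the convergence analysis of the gradient-CQ algorithms for the split feasibility problem. *Numer Algorithms* (2020) 84:997–1017.
6. Huang P, Liu K. A new conjugate gradient algorithm for noise reduction in signal processing and image restoration. *Front Phys* (2022) 10.
7. Wang F. Polyak's gradient method for split feasibility problem constrained by level sets. *Numer Algorithms* (2018) 77:925–38.
8. Polyak BT. Minimization of unsmooth functionals. *USSR Comput Math Math Phys* (1969) 9(3):14–29.
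9. Allen E, Helgason R, Kennington J, Shetty B. A generalization of Polyak's convergence result for subgradient optimization. *Math Program* (1987) 37:309–17.
10. Jin Q, Huang Q. An adaptive heavy ball method for ill-posed inverse problems. arXiv:2404.03218 (2024).
11. Orabona F, D'Orazio R. New perspectives on the Polyak stepsize: Surrogate functions and negative results. arXiv:2505.20219 (2025).
12. Baillon JB. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J Funct Anal* (1978) 28:369–76.
13. Hundal HS. An alternating projection that does not converge in norm. *Nonlinear Anal* (2004) 57:35–61.
14. Bauschke HH, Combettes PL. *Convex analysis and monotone operator theory in Hilbert spaces*. 2nd ed. Cham: Springer (2017).
15. Ghadimi E, Feyzmahdavian HR, Johansson M. Global convergence of the heavy-ball method for convex optimization. arXiv:1412.7457 (2014).
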